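# The Limit of Tractability in Choice Modeling: A Dichotomy for Offer Set Collections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *limit of rationality* (LoR) is the smallest loss that a distribution over rankings can achieve on observed choice fractions. Its complexity depends on which offer sets were observed. We determine exactly which classes of offer set collections remain tractable, in subexponential time, when products come in variants and stock-outs are sparse. The answer is given by a new parameter, the *shortlist width*. One algorithm, which needs neither a choice graph nor the value of the width, writes an exact linear program for any collection. The program has quasi-polynomial size when the width is polylogarithmic. Conversely, every collection of large width is a small perturbation away from one that encodes an arbitrary independent set problem. For the size of linear programs, the dichotomy needs no complexity assumption.

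*Key words:* limit of rationality, random utility, rank aggregation, extension complexity

## 1. Introduction

A firm that fits a choice model to sales data needs to know whether a poor fit is due to its parametric assumptions or to utility maximization itself. Jagabathula and Rusmevichientong (2019) separate the two through the *limit of rationality* (LoR), the loss of the best-fitting random utility model. They reduce its computation to an NP-hard rank aggregation problem and ask which feature of the observed offer sets makes that problem difficult.

They obtain two sufficient conditions for tractability: the offer sets admit a *choice graph* of bounded tree width, or one of bounded *choice depth*. They leave the construction of choice graphs open. Moreover, a large value of either parameter need not signal difficulty. For almost every collection of $n$ subsets of $n$ products, both parameters are linear in $n$, yet rank aggregation takes quasi-polynomial time (Section 3.1).

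This paper gives a condition that is both necessary and sufficient. We require tractability to survive two routine features of retail data: a product may be sold in a few variants, and a few items may be out of stock. Under this requirement we classify every class of collections. We assume nothing about the sizes of the offer sets or how they overlap.

The condition is simple to state. Fix one ranking, and join each offer set to its most preferred products, down to any cutoff. We call the result a *shortlist graph*. A class is tractable exactly when all of its sparse shortlist graphs have small tree width.

### 1.1 Main Contributions

Let $L$ be the number of products plus the number of offer sets. Let $\mathsf{sw}_k$ be the shortlist width at sparsity level $k$ (Definition 3.1).

1. *A dichotomy.* Every class falls into exactly one of the following cases (Theorem 5.3). Under a hardness assumption for independent sets, the same division governs the running time of all algorithms.

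| Shortlist width | Smallest exact LP under bounded perturbations |
|---|---|
| $\mathsf{sw}_k=L^{o(1)}$ for every $k$ | at most $\exp(L^{o(1)})$ |
| $\mathsf{sw}_k\ge L^{\delta}$ infinitely often, for some $k$ and $\delta>0$ | at least $\exp(L^{\Omega(1)})$ infinitely often |

2. *Computing the LoR without a choice graph.* A single deterministic algorithm attains the upper bound from the list of offer sets alone (Theorem 4.1). It runs in quasi-polynomial time when $\mathsf{sw}_{\lceil\log L\rceil}$ is polylogarithmic.

3. *The widths of important collections.* Section 3 establishes the following bounds, which cover all four families in Jagabathula and Rusmevichientong (2019).

| Collection | $\mathsf{sw}_k$ |
|---|---|
| Union of $b$ nested collections, or $b$-deletion | $O(kb)$ |
| Almost all collections of $n$ subsets | $O(k\log n)$ |
| Intervals of products, including laminar | $O(k\log L)$ |
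| Product life cycles, including differentiated | $O(k\log L)$ |
| Screening on two attributes, worst case | $\Omega(\sqrt L)$ for $k\ge2$ |

### 1.2 Literature Review

Our work draws on three streams of literature: (a) testing and fitting random utility models, (b) structural classifications of hard problems, and (c) separators in graphs.

Falmagne (1978) characterizes random utility when every offer set is observed, and Fiorini (2004) recasts the result as a network flow. For incomplete data, estimation and testing methods include those of Farias et al. (2013), van Ryzin and Vulcano (2015), Kitamura and Stoye (2018), Smeulders et al. (2021), and Chang et al. (2026). Their exact versions take exponential time in the worst case. Sturt (2021) gives polynomial algorithms for robust assortment optimization in special settings. The closest work is Jagabathula and Rusmevichientong (2019), whose algorithms remain faster than ours wherever they apply.

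Grohe (2007) and Marx (2013) classify constraint satisfaction problems by the structure of their constraints; see also Lanzinger (2026). Faenza et al. (2022) relate tree width to the size of linear programs. In those settings a constraint may be an arbitrary relation. An offer set reveals only its first choice, and all offer sets share one ranking, so their parameters do not answer our question. Our lower bound uses the familiar technique of embedding a clique in a grid minor.

Gartland and Lokshtanov (2020) obtain quasi-polynomial algorithms for independent sets from separators formed by a few neighborhoods. Chudnovsky et al. (2025), building on Korchemna et al. (2024), either round a fractional separator or sample paths that form a subgraph of large tree width. Lemma 4.5 follows this plan, but it must allow large induced complete bipartite graphs, which their hypothesis excludes. Its proof also borrows exponential congestion costs from Aspnes et al. (1997) and ball growing from Leighton and Rao (1999). Bonnet (2024) studies a question related to Lemma 4.4.

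## 2. Problem Formulation

Let $N=\{1,\dots,n\}$ be the products, and let $\mathcal M$ be a list of nonempty subsets of $N$. Repetitions are allowed, since two stores may carry the same assortment. The *size* of $\mathcal M$ is $L=n+|\mathcal M|$.

A ranking $\sigma$ assigns each product a position, with smaller positions preferred. Let $\mathbb 1[\sigma,i,S]$ indicate that $i$ is the first product of $S$ under $\sigma$. For observed choice fractions $f$, define
$$P(\mathcal M)=\operatorname{conv}\{(\mathbb 1[\sigma,i,S])_{S\in\mathcal M,\,i\in S}:\sigma\text{ a ranking}\},\qquad \mathsf{LoR}(\mathcal M)=\min_{x\in P(\mathcal M)}\mathsf{loss}(f,x).$$
The loss is convex, nonnegative, and zero exactly when $x=f$. We consider three measures of difficulty:

- *Rank aggregation* minimizes a linear cost over $P(\mathcal M)$.
- The *rationality test* decides whether $\mathsf{LoR}(\mathcal M)=0$.
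- The *extension complexity* $\mathsf{xc}(\mathcal M)$ is the fewest inequalities in a linear program (LP) whose feasible set projects onto $P(\mathcal M)$.

Running times omit a polynomial factor in the bit length of the numerical data. Logarithms are to base two.

**Definition 2.1 (Sparsity)** A graph is *$k$-sparse* if each edge can be assigned to one of its ends so that no vertex receives more than $k$ edges.

**Definition 2.2 (Perturbation)** An *$m$-perturbation* of $\mathcal M$ is obtained in two steps.

1. Each product is replaced by between $1$ and $m$ variants, offered wherever it was offered. Each offer set is replaced by between $1$ and $m$ copies.
2. Some variants are stocked out from some copies. The stocked-out pairs form an $m$-sparse bipartite graph, and no offer set becomes empty.

For example, each offer set may lose $m$ products, and each product may be missing from $m$ further offer sets.

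We write $\mathsf{tw}$ for tree width and use the following facts.

**(F1)** There is an integer $c_0$ such that every graph of tree width at least $c_0g^{10}$ has a $g\times g$ grid minor (Chuzhoy and Tan 2021, improving Chekuri and Chuzhoy 2016). For $g\ge2$, this grid has tree width $g$.

**(F2)** Suppose each vertex $v$ of $G$ is given a nonempty connected set $\beta(v)$ in a graph $F$. Suppose the sets of adjacent vertices intersect or are joined by an edge, and no vertex of $F$ lies in more than $c$ sets. Then $\mathsf{tw}(G)+1\le c(\mathsf{tw}(F)+1)$. To see this, replace each bag by the vertices whose sets meet it.

**(F3)** A $k$-sparse graph is $(2k+1)$-colorable and has no $K_{2k+1,2k+1}$ subgraph. Both statements follow by counting edges.

**(F4)** A vertex-weighted graph of tree width $t$ has a set of at most $t+1$ vertices whose removal leaves at most half the total weight in each component.

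## 3. Shortlist Graphs and Shortlist Width

**Definition 3.1 (Shortlist Width)** Fix a ranking $\sigma$. For each $S\in\mathcal M$, choose a possibly empty initial segment of $S$ under $\sigma$, called its *shortlist*. The *shortlist graph* is the bipartite graph on $N\cup\mathcal M$ that joins each offer set to the products on its shortlist. The *shortlist width* $\mathsf{sw}_k(\mathcal M)$ is the largest tree width of a $k$-sparse shortlist graph.

**Example 3.2** Take the offer sets $\{1,2,3\}$, $\{2,3,4\}$, $\{1,3,4\}$ and the ranking $1,2,3,4$. The shortlists $\{1,2\}$, $\{2,3\}$, $\{1,3\}$ form a cycle on six vertices, so $\mathsf{sw}_1\ge2$.

There is an equivalent description. Place all products and offer sets on one *time line*, and join $i$ to $S$ when $i\in S$ and $i$ comes before $S$. Reversing time shows that the width is unchanged when products and offer sets exchange roles.

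Every induced subgraph of a shortlist graph is a shortlist graph, up to isolated vertices: move the deleted products to the end and the deleted offer sets to the beginning. In particular, adding one offer set or a no-purchase option raises the width by at most one.

**Lemma 3.3 (Stability)** *If $\mathcal M'$ is an $m$-perturbation of $\mathcal M$, then $\mathsf{sw}_k(\mathcal M')+1\le m\,(\mathsf{sw}_{m(k+m)}(\mathcal M)+1)$.*

*Proof:* Take a $k$-sparse shortlist graph of $\mathcal M'$. Restore to each shortlist the stocked-out variants that precede its last member. The resulting graph $F'$ is $(k+m)$-sparse.

Merge the variants of each product and the copies of each offer set to get an $m(k+m)$-sparse graph $F$. It is a shortlist graph of $\mathcal M$ when products are ranked by their best variants. By (F2), $\mathsf{tw}(F')+1\le m(\mathsf{tw}(F)+1)$. ■

We next evaluate the width for three groups of collections. The first two theorems are proved in Appendix A.

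### 3.1 Shortlist Width for Collections of Small Breadth

The *breadth* of $\mathcal M$ is the largest number of offer sets that each contain a product missing from all the others. A union of $b$ nested collections has breadth at most $b$. A collection whose sets each omit at most $b$ products has breadth at most $b+1$.

**Theorem 3.4** *A collection of breadth $b$ has $\mathsf{sw}_k=O(kb)$. If $\mathcal M$ consists of $n$ independent uniform subsets of $N$, then with probability tending to one, its breadth is $O(\log n)$, its only choice graph is complete, and its choice depth is at least $n/3$.*

### 3.2 Shortlist Width for Interval and Life-Cycle Collections

In an *interval collection*, the products can be ordered so that every offer set is an interval. Price-range filters and laminar collections are examples.

In a *life-cycle collection*, the offer sets can be ordered so that every product appears in consecutive sets. Such data arise when each product is launched and discontinued once. Differentiated collections qualify, because each offered product lies in one set or in all of them.

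**Theorem 3.5** *Interval and life-cycle collections have $\mathsf{sw}_k=O(k\log L)$.*

### 3.3 Shortlist Width for Two-Attribute Screening

Suppose each offer set consists of the products that meet upper limits on two attributes, such as price and travel time.

**Proposition 3.6** *There are arbitrarily large collections of this form with $\mathsf{sw}_2\ge\sqrt{L/3}$.*

*Proof:* Schnyder (1989) shows that the vertices and edges of a planar graph can be placed in $\mathbb R^3$ so that a vertex lies coordinatewise below an edge exactly when it is an end of that edge. Apply this to the $g\times g$ grid, with vertices as products and edges as offer sets. Use two coordinates as the attributes and the third as time. The shortlist graph is the subdivided grid, and $L\le3g^2$. ■

## 4. Limits of Rationality for Small Width

This section proves the algorithmic half of the dichotomy.

**Theorem 4.1 (Complexity in Shortlist Width)** *There are an absolute constant $C$ and a deterministic algorithm that, given only $\mathcal M$, writes an LP whose feasible set projects onto $P(\mathcal M)$. For every $k\ge1$, its running time is at most*
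$$\exp\Big(\big[(\mathsf{sw}_k(\mathcal M)+1)\,L^{1/k}\log L\big]^{C}\Big).$$

The factor $L^{1/k}$ is at most two when $k=\lceil\log L\rceil$. Rank aggregation and the rationality test become explicit LPs of this size, and the LoR becomes an explicit convex program. Appending an unobserved offer set gives the sharp bounds on its demand studied by Farias et al. (2013).

### 4.1 The Conflict Graph

The *conflict graph* $\Gamma$ has a vertex $(S,i,r)$ for every $S\in\mathcal M$, $i\in S$, and $1\le r\le n$. This vertex asserts that $i$ is chosen from $S$ and has position $r$. Two vertices are adjacent if they can be written as $(S,i,r)$ and $(T,j,s)$ with
$$i\in T,\qquad r\le s,\qquad (i,r)\ne(j,s).$$
The vertices with a given offer set form a clique. Let $\mathsf{STAB}(G)$ denote the convex hull of the incidence vectors of the independent sets of a graph $G$.

**Lemma 4.2 (Rankings as Independent Sets)** *The map $x_{i,S}=\sum_r z_{(S,i,r)}$ sends the face $\{z\in\mathsf{STAB}(\Gamma):\sum_{i,r}z_{(S,i,r)}=1\ \ \forall S\}$ onto $P(\mathcal M)$.*

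*Proof:* A ranking $\sigma$ gives the independent set $\{(S,i,\sigma(i)):\mathbb 1[\sigma,i,S]=1\}$.

Conversely, take an independent set with one vertex for each offer set. Every product in it has a single position. If such a product belongs to $T$ but is not chosen from $T$, its position exceeds that of the product chosen from $T$. Rank these products by position, breaking ties arbitrarily, and put the rest last. This ranking reproduces all the choices. ■

The next lemma is the step that ties the conflict graph to the shortlist width.

**Lemma 4.3 (Transfer of Width)** *Every $D$-sparse induced subgraph $\Gamma[U]$ satisfies $\mathsf{tw}(\Gamma[U])+1\le(2D+1)^2(\mathsf{sw}_{D+1}(\mathcal M)+1)$.*

*Proof:* For each product $i$ that occurs in $U$, let $e(i)\in U$ have product $i$ and the smallest position, $r(i)$. For each offer set $T$ that occurs, let $e(T)\in U$ have offer set $T$ and the largest position, $s(T)$. Joining $i$ to $T$ when $i\in T$ and $r(i)\le s(T)$ gives a shortlist graph $F$.

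Consider an edge $\{i,T\}$ of $F$. If $i$ is the product of $e(T)$, assign the edge to $T$. Otherwise $e(i)$ and $e(T)$ are adjacent in $\Gamma[U]$, and we copy the assignment of that edge. Hence $F$ is $(D+1)$-sparse.

We now apply (F2), starting from $\beta(S,i,r)=\{S\}$. For each pair $(i,r)$ that occurs in $U$, let
$$A=\{(S,i,r)\in U:S\in\mathcal M\},\qquad B=\{(T,j,s)\in U:i\in T,\ s\ge r,\ (j,s)\ne(i,r)\}.$$
Every vertex of $A$ is adjacent to every vertex of $B$, so by (F3) one of the two sets has at most $2D$ members. Add $i$ to the sets $\beta$ of those members.

In $F$, the product $i$ is adjacent to the offer set of every vertex in $A\cup B$. The sets $\beta$ are therefore connected. Every edge of $\Gamma[U]$ runs between some such $A$ and $B$, so the sets of its ends intersect or are joined by an edge.

Cliques in $\Gamma[U]$ have at most $2D+1$ vertices. Thus an offer set lies in at most $2D+1$ sets $\beta$. A product occurs with at most $2D+1$ positions, so it lies in at most $2D(2D+1)$ sets. ■

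### 4.2 Sparse Subgraphs and Separators

We need two lemmas about graphs, both proved in Appendix B. The first compares different levels of sparsity.

**Lemma 4.4 (Thinning)** *Let $G$ have at most $\nu$ vertices, and let $r,D\ge1$ be integers. If every $12r$-sparse induced subgraph has tree width at most $w$, then every $D$-sparse induced subgraph has tree width at most $c_1[r(w+1)D\nu^{1/r}]^{20}$, where $c_1$ is an absolute constant.*

It follows that, for an absolute constant $C'$ and all $k,D\ge1$,
$$\mathsf{sw}_D(\mathcal M)\le\big[(\mathsf{sw}_k(\mathcal M)+1)\,D\,L^{1/k}\log L\big]^{C'}.\tag{1}$$
For $k\ge12$, apply the lemma to a shortlist graph with $r=\min\{\lfloor k/12\rfloor,\lceil\log L\rceil\}$. For $k<12$, use $\mathsf{sw}_D\le L$.

For the second lemma, fix an upper bound $\nu$ on the number of vertices and set
$$\lambda=\lceil\log\nu\rceil+10^7,\qquad \kappa=12\lambda,\qquad d_0=\lambda^2,\qquad d_1=\lambda^9,\qquad \Delta=\lambda^{16}.$$
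We have not optimized these values. For vertex sets $H_0$ and $H_1$, let
$$Z(H_0,H_1)=H_0\cup H_1\cup\{v:v\text{ has at least }d_j\text{ neighbors in }H_j\text{ for some }j\in\{0,1\}\}.$$
We call this set an *$h$-candidate* if $|H_0|+|H_1|\le h$. A candidate may be large, but there are at most $(2\nu+1)^h\le e^{h\lambda}$ of them. A set $Z$ is *balanced* in $G$ if every component of $G-Z$ has at most $0.95|V(G)|$ vertices.

**Lemma 4.5 (Separators)** *Suppose every $\Delta$-sparse induced subgraph of $G$ has tree width at most $t$, and let $h=(t+1)\lambda^{15}$. For every vertex set $I$ such that $G[I]$ is $\kappa$-sparse, some balanced $h$-candidate contains at most $\lambda^2h$ vertices of $I$.*

A choice graph prescribes the same separators for all rankings. Here the separator may depend on the ranking, and the algorithm tries all candidates.

### 4.3 Proof of Theorem 4.1

**The search tree.** Given a graph $G$ and an integer $t$, let $h=(t+1)\lambda^{15}$. Build a tree whose nodes are vertex sets $W$, with root $V(G)$. A *branch* at $W$ consists of a balanced $h$-candidate $Z$ of $G[W]$ and a subset $Y\subseteq Z$ with $|Y|\le\lambda^2h$. Its children are the components of $G[W]-Z$. The tree has depth $O(\lambda)$ and size $\exp(O(\lambda^4h))$.

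A *selection* picks one branch at the root, then one at each child of that branch, and so on. Its *output* is the union of the chosen sets $Y$, which are disjoint. Adjacent vertices of an output come from branches on a common path from the root, because different children of a branch have no edges between them.

Call $t$ *valid* for $G$ if the hypothesis of Lemma 4.5 holds. In that case every set $I$ that induces a $\kappa$-sparse graph is an output: at node $W$, apply the lemma to $G[W]$ and $I\cap W$, and take $Y=Z\cap I$.

**The LP.** Suppose $t$ is valid. We convert the tree into an LP as in Martin et al. (1990). Give each branch $b$ a variable $\xi_b\ge0$, subject to two constraints:

- At each node, the variables sum to the variable of the parent branch, or to one at the root.
- $\xi_b=0$ if the union of the sets $Y$ from the root down to $b$ is not independent.

Let $z_v$ be the sum of $\xi_b$ over the branches whose set $Y$ contains $v$.

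A feasible $\xi$ defines a random selection whose output is independent and has mean incidence vector $z$. Conversely, every independent set is an output. Thus $z$ ranges exactly over $\mathsf{STAB}(G)$. With $G=\Gamma$ and $\nu=L^3$, Lemma 4.2 gives the required LP. It remains to find a valid $t$.

**A grid test.** On the search tree, we can decide whether some output $J$ induces a $\kappa$-sparse graph with a $g\times g$ grid minor. A certificate consists of an assignment of the edges of $G[J]$ and a partial labeling of $J$ by grid cells.

Fix a node $W$, and let $B$ be the union of the sets $Y$ above it, so $|B|=O(\lambda^3h)$. Every neighbor in $J$ of a vertex of $J\cap W$ lies in $B\cup W$. The part of a certificate on $G[B\cup(J\cap W)]$ therefore affects the rest only through the following record:

- the labels on $B$;
- the number of edges between $B$ and $J\cap W$ assigned to each vertex of $B$;
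- which vertices of $B$ are joined by paths with a single label;
- for each cell, whether zero, one, or several components with that label avoid $B$;
- which pairs of labels are joined by an edge.

There are $\exp((hg)^{O(1)})$ records. We compute the attainable ones from the leaves up, merging the children of a branch one at a time, as in dynamic programming on a tree decomposition.

**Finding a valid $t$.** We add vertices one at a time, as in iterative compression (Reed et al. 2004). Let $G_i$ be induced by the first $i$ vertices of $\Gamma$. Call a graph *$g$-free* if none of its $\kappa$-sparse induced subgraphs has a $g\times g$ grid minor.

Suppose $G_{i-1}$ is $g$-free. By (F1), every $\kappa$-sparse induced subgraph of $G_i$ has tree width at most $c_0g^{10}$. Lemma 4.4 with $r=\lambda$ then gives an explicit number $t(g)=(g\lambda)^{O(1)}$ that is valid for $G_i$. Hence the grid test correctly decides whether $G_i$ is $g$-free.

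Run these tests in order of $i$, beginning with $g=2$. Restart with $g+1$ whenever a grid is found. At termination, $t(g)$ is valid for $\Gamma$. If $g>2$, some $\kappa$-sparse induced subgraph of $\Gamma$ has tree width at least $g-1$. Lemma 4.3 therefore gives
$$g\le(2\kappa+1)^2(\mathsf{sw}_{\kappa+1}(\mathcal M)+1).$$
The total time is $\exp((g\lambda)^{O(1)})$. Since $\lambda=O(\log L)$, inequality (1) completes the proof. ■

## 5. Limits of Rationality for Large Width

### 5.1 Embedding Independent Set Problems

A shortlist graph ignores every product below a shortlist, and there may be very many of them. The next proof shows that they can all stay on offer.

**Theorem 5.1 (Embedding)** *Suppose $\mathsf{sw}_k(\mathcal M)\ge c_0g^{10}$, where $g\ge2$. For every graph $Q$ on $g$ vertices, there is a $16k$-perturbation $\mathcal M'$ such that a face of $P(\mathcal M')$ projects onto $\mathsf{STAB}(Q)$. One rank aggregation problem on $\mathcal M'$ determines the independence number of $Q$.*

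*Proof:* By (F1), some $k$-sparse shortlist graph $F$, with ranking $\sigma$, has a $g\times g$ grid minor. Choose a representative vertex in each branch set. For each grid edge, choose a path between the two representatives within the two branch sets.

For $a=1,\dots,g$, concatenate these paths along the cells
$$(a,1),\dots,(a,a),(a+1,a),\dots,(g,a)$$
to form walk $a$. No grid edge is used twice. For $a<b$, walks $a$ and $b$ both visit the representative of cell $(b,a)$.

A *step* is an occurrence of an edge of $F$ in a walk. Give each step two *tokens*, signed $+$ and $-$. A token $v$ inherits the product $i(v)$ and the offer set $S(v)$ of its edge. Each vertex of $F$ lies on at most four of the chosen paths, so it belongs to at most $16$ tokens. Declare the following pairs of tokens *incompatible*:

1. the two tokens of one step;
2. tokens of opposite signs on consecutive steps of a walk;
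3. for each edge $\{a,b\}$ of $Q$ with $a<b$, one $+$ token of walk $a$ and one $+$ token of walk $b$, both at the representative of $(b,a)$.

Incompatible tokens share a product or an offer set. Hence each one's product is on the shortlist of the other's offer set.

To build $\mathcal M'$, create a variant $i_v$ of $i(v)$ and a copy $S_v$ of $S(v)$ for every token $v$. Keep unused products and offer sets as they are. Stock out $i_u$ from $S_v$ when $u\ne v$, the two tokens are compatible, and $i(u)$ is on the shortlist of $S(v)$. Every stock-out lies over an edge of $F$, so the stock-outs are $16k$-sparse.

Say that a ranking *realizes* $v$ if it chooses $i_v$ from $S_v$. No ranking realizes two incompatible tokens $u$ and $v$, since $S_u$ and $S_v$ both contain $i_u$ and $i_v$.

Conversely, let $J$ be a set of pairwise compatible tokens. Rank the variants $i_v$ with $v\in J$ first, in the order given by $\sigma$. Suppose $u,v\in J$ are distinct and $i_u\in S_v$. Then $i(u)$ belongs to $S(v)$ but not to its shortlist, so $i_v$ precedes $i_u$. This ranking realizes all of $J$.

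It follows that $\sum_v x_{i_v,S_v}$ is at most the number of steps on $P(\mathcal M')$. Consider the face on which equality holds. Its rankings realize one token per step. By rule 2, each walk has a single sign. By rule 3, the positive walks form an independent set of $Q$, and by the previous paragraph every independent set occurs. Projecting onto one $+$ token of each walk gives $\mathsf{STAB}(Q)$.

Finally, give every pair $(i_v,S_v)$ cost $-(g+1)$, with a further $-1$ on the $g$ projected coordinates. All other costs are zero. An optimal ranking lies on the face and maximizes the number of positive walks. ■

A no-purchase option need not be copied or stocked out. We can first delete it from $F$, which lowers the tree width by at most one.

### 5.2 The Dichotomy

Lower bounds on running time require an assumption. Ours asks only for some positive exponent. It is stated for circuits because an arbitrary class need not be computable.

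**Assumption 5.2** There is $\gamma>0$ such that, for all large $g$, Boolean circuits that compute the independence number of $g$-vertex graphs have size at least $2^{g^\gamma}$.

**Theorem 5.3 (Dichotomy)** *For any class $\mathcal C$ of collections, consider the following statements.*

*(a) For all $k$ and $\varepsilon>0$, we have $\mathsf{sw}_k=O(L^\varepsilon)$ on $\mathcal C$.*

*(b) For all $m$ and $\varepsilon>0$, the $m$-perturbations of members of $\mathcal C$ have extension complexity $\exp(O(L^\varepsilon))$.*

*(c) For all $m$ and $\varepsilon>0$, rank aggregation on these perturbations can be solved in time $\exp(O(L^\varepsilon))$.*

*(d) The statement in (c) holds for the rationality test.*

*Statements (a) and (b) are equivalent, and they imply (c) and (d). Under Assumption 5.2, all four are equivalent. If (a) fails, then for some $m$ and $\eta>0$, members of unbounded size have $m$-perturbations with extension complexity at least $\exp(L^\eta)$.*

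*Proof:* Suppose (a) holds. By Lemma 3.3, it also holds for the $m$-perturbations, whose sizes lie between $L$ and $mL$. Theorem 4.1 with $k\ge4C/\varepsilon$ gives (b), (c), and (d).

Suppose (a) fails. Then for some $k$ and $\delta>0$, there are arbitrarily large members with $\mathsf{sw}_k\ge L^\delta$. Theorem 5.1 applies to them with $g\ge L^{\delta/11}$. Fiorini et al. (2015) construct $g$-vertex graphs $Q$ for which $\mathsf{STAB}(Q)$ has extension complexity $2^{\Omega(\sqrt g)}$. Taking a face or a projection cannot increase extension complexity. This proves the last assertion and refutes (b).

Given $\mathcal M$, $F$, and the grid minor as advice, the instance in Theorem 5.1 can be built from $Q$ in polynomial time. Statement (c) would then give circuits of size $\exp(O(g^{11\varepsilon/\delta}))$ for infinitely many $g$. For small $\varepsilon$, this contradicts Assumption 5.2.

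It remains to show that (d) implies (c). For a convex body with known inscribed and circumscribed balls, weak linear optimization reduces in polynomial time to membership (Grötschel et al. 1988, Corollary 4.3.11). For a $0/1$ polytope, this yields exact optimization. We only need the inscribed ball.

Merge identical offer sets and drop one coordinate from each set. By Falmagne (1978), choice probabilities on all subsets are rational exactly when
$$\sum_{T\supseteq S}(-1)^{|T\setminus S|}x_{i,T}\ge0\qquad\text{for all }i\in S\subseteq N.$$
Under a uniformly random ranking, this sum is the probability that $N\setminus S$ is the set of products preceding $i$, which is at least $1/n!$. Hence $P(\mathcal M)$ contains the ball of radius $1/(n2^nn!)$ around the uniform choice probabilities. ■

The same arguments apply to a single collection at a finer scale.

**Corollary 5.4 (Two-Sided Bound)** *Let $k=\lceil\log L\rceil$, and suppose $w=\mathsf{sw}_k(\mathcal M)$ exceeds an absolute constant. Then, with the maximum taken over $16k$-perturbations,*
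$$\Omega(w^{1/20})\ \le\ \max_{\mathcal M'}\log\mathsf{xc}(\mathcal M')\ \le\ (w\log L)^{O(1)}.$$

*Proof:* The lower bound follows from Theorem 5.1 and Fiorini et al. (2015). The upper bound follows from Lemma 3.3, inequality (1), and Theorem 4.1. ■

The perturbations cannot be omitted from the hardness statement. If the offer sets are the edges of a $g\times g$ grid, then $\mathsf{sw}_2\ge g$. Yet rank aggregation is then a planar feedback arc set problem, which is solvable in polynomial time (Lucchesi and Younger 1978, Grötschel et al. 1988). Theorem 5.1 shows that variants and sparse stock-outs destroy every exception of this kind.

## 6. Conclusion and Extensions

We asked which offer set collections allow the limit of rationality to be computed. Once tractability must survive small changes in availability, there is a single obstruction: one ranking whose sparse shortlists form a graph of large tree width. When the obstruction is absent, an exact LP can be built from the offer sets alone.

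Several questions remain. Our exponents are far too large for practical use, and we do not know whether bounded width gives polynomial time. We do not claim a general inequality between shortlist width and choice depth. Our lower bound also uses stock-outs that are limited per product as well as per offer set. A classification that allows only the second kind, or no perturbation at all, remains open.

## Appendix A: Proofs for Section 3

### A.1 Proof of Theorem 3.4

Let $F$ be a $k$-sparse shortlist graph, and cut its time line at any point. The edges across the cut are all the pairs $i\in S$ with $i$ before the cut and $S$ after it.

Take a matching across the cut and contract its edges. The resulting graph on the matching is $2k$-sparse, so it is $(4k+1)$-colorable. Within a color class, each offer set contains its own product and none of the others. The matching therefore has at most $(4k+1)b$ edges.

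If the vertices of a graph have an order in which no cut is crossed by a matching of more than $\mu$ edges, its tree width is at most $3\mu$ (Vatshelle 2012). This proves the first assertion.

For random sets, the breadth is at least $b$ with probability at most $n^{2b}2^{-b^2}$, which tends to zero for $b=\lceil3\log n\rceil$. By a union bound, with probability tending to one, every two sets share two products and no set lies in the union of two others.

Fix sets $S,T$ and distinct products $i,j\in S\cap T$. Rank $N\setminus(S\cup T)$ first, followed by $i$ and $j$ in either order. The two rankings agree on every other offer set. Yet no ranking chooses $i$ from $S$ and $j$ from $T$. So the other sets do not rationally separate $S$ from $T$, and every choice graph contains the edge $\{S,T\}$.

Every tree decomposition of a complete graph has a bag containing all its vertices. The choice depth is thus $|\bigcup_SS|-\min_S|S|$, which is at least $n/3$ with probability tending to one. ■

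### A.2 Proof of Theorem 3.5

By the symmetry between products and offer sets, it suffices to treat interval collections. Let $F$ be a $k$-sparse shortlist graph, and let $s=2k+1$. Below, "interval" refers to the product order, while "earliest" and "later" refer to the time line.

**Claim.** For every interval $J$ of at least two products, there are a point $x$ that splits $J$ and a set $Z$ of at most $3s(\log n+1)$ vertices with the following property. In $F-Z$, no offer set has a neighbor in $J$ on one side of $x$ and any neighbor on the other side.

Start with $J_1=J$. While $|J_r|\ge2s$, let $A_r$ be the $2s$ earliest products of $J_r$. Split $J_r$ into two intervals that each contain $s$ of them, and let $J_{r+1}$ be the smaller one. For the last interval $J_q$, let $A_q=J_q$, and let $x$ be any point that splits $J_q$. Note that $q\le\log n+1$.

Let $Z$ contain all the sets $A_r$. For each $r<q$, also include the offer sets adjacent to all $s$ products of $A_r\cap J_{r+1}$. By (F3), there are fewer than $s$ of these.

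Suppose $S\notin Z$ violates the claim. Let $r<q$ be the largest index such that $J_r\setminus Z$ contains a neighbor of $S$. That neighbor is later than all of $A_r$, and so is $S$. The two violating neighbors lie outside $J_{r+1}$ on opposite sides, so $S\supseteq J_{r+1}$. Then $S$ is adjacent to all of $A_r\cap J_{r+1}$, a contradiction. The claim follows.

A graph has tree width less than $c$ if $c$ cops can catch a visible robber on it (Seymour and Thomas 1993). The cops maintain an interval $J$, initially $N$, and occupy the two sets $Z$ obtained when its ends were created. By the claim, a robber who can reach a product of $J$ can reach no product outside it.

The cops next occupy the set $Z$ for $J$. The robber is then confined to one half of $J$ or to a single offer set, and the cops release the set they no longer need. When one product or one offer set remains, two further cops finish the game. This uses $O(k\log L)$ cops. ■

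## Appendix B: Proofs for Section 4

### B.1 Proof of Lemma 4.4

Let $q=8r(w+1)$. By (F1), it suffices to show that no $D$-sparse induced subgraph $G'$ has a $g\times g$ grid minor with $g>64q^2D\nu^{1/r}$. Suppose one does, and fix a representative in each branch set.

**A routing on shortest paths.** A *routing* gives each ordered pair of cells a distribution over paths in $G'$ between their representatives. Let $c(u)$ be the probability that the path of a uniformly random pair contains $u$. Routing along a row and then a column gives $c(u)\le2/g$ for all $u$.

Let $A_{vu}=1$ if the edge $\{u,v\}$ is assigned to $v$, and zero otherwise. The matrix $R=\sum_{j\ge0}(A/2D)^j$ dominates the identity entrywise and has row sums at most two.

Consider the game with payoff $y^\top Rc$. The minimizer picks a routing, and the maximizer picks a probability vector $y$ with all entries at least $1/(2|V(G')|)$. The value is at most $4/g$. Fix a saddle point. The maximizer can put weight $1/2$ on any vertex, so $c(u)\le8/g$ for all $u$.

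Every path used by this routing is shortest for the positive vertex lengths $\ell=R^\top y$, which satisfy
$$\ell(u)=y(u)+\frac1{2D}\sum_vA_{vu}\,\ell(v).$$
Let $N^*(u)$ be the set of neighbors $v$ with $\ell(v)\ge\ell(u)$. By this identity, at most $2D$ of them have $A_{vu}=1$. Hence $|N^*(u)|\le3D$.

A shortest path contains at most three vertices of $N^*(u)$. If it contained four, replacing the part strictly between the first and the last by $u$ would shorten it.

**Sampling.** Give each vertex of a $q\times q$ grid an independent uniform cell. For each of its fewer than $2q^2$ edges, draw a path independently from the routing. A given path meets $N^*(u)\cup\{u\}$ with probability at most $32D/g$.

If $4r$ paths meet this set, then $r$ of them come from a matching of the grid, and such paths are independent. The probability of this event is at most $(64q^2D/g)^r<1/\nu$. We can therefore fix an outcome in which fewer than $4r$ paths meet each set $N^*(u)\cup\{u\}$.

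Let $U$ be the union of the paths. Assigning every edge to an end of smaller length shows that $G[U]$ is $12r$-sparse. Map each vertex of the $q\times q$ grid to the union of its paths. By (F2),
$$q+1\le8r(\mathsf{tw}(G[U])+1)\le8r(w+1)=q,$$
a contradiction. ■

### B.2 Proof of Lemma 4.5

If $|V(G)|\le h$, take $H_0=V(G)$. Otherwise, suppose no candidate has the stated properties. We construct a $\Delta$-sparse induced subgraph of tree width greater than $t$.

**Step 1: Terminals.** Place $K=400h\lambda$ terminals at independent uniform vertices. Several terminals may share a vertex. By Hoeffding's inequality, a fixed set of more than $0.95|V(G)|$ vertices receives at most $0.9K$ terminals with probability at most $e^{-2h\lambda}$. A union bound over the candidates lets us fix the terminals so that:

(T) If an $h$-candidate $Z$ is not balanced, then some component of $G-Z$ holds more than $0.9K$ terminals.

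**Step 2: Adding paths.** We grow a vertex set $U$, initially empty. Let $V_0=I$ and $V_1=U\setminus I$. The vertices of $V_0\cup V_1$ are *old*, and all others are *new*.

Each vertex has a load $a(u)$, initially zero, and a weight $y(u)=2^{a(u)}$. Let $\Phi$ be the total weight. Put $\alpha_j=\lambda^{-5}/d_j$, so that $\alpha_0=\lambda^{-7}$ and $\alpha_1=\lambda^{-14}$. Using a vertex on a path incurs the following charges:

- An old vertex charges $\alpha_1$ to itself.
- For each $j\in\{0,1\}$, a new vertex *spares* its $d_j$ heaviest neighbors in $V_j$, or all of them if there are fewer. It charges $\alpha_j$ to each of its other neighbors in $V_j$.

The length $\ell(v)$ is the sum of the charges of $v$, each multiplied by the weight of its recipient. The length of a path is the sum of the lengths of its vertices.

Perform $80K$ rounds. In each round, draw two terminals independently and uniformly. If their distance is at most $\Phi/(80K)$, take a shortest path between them with the fewest vertices. Add its charges to the loads, and add its vertices to $U$.

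Such a path is induced. At most three of its new vertices charge any one old vertex $u$. This is clear if $u$ lies on the path. Otherwise, four such vertices would allow a shortcut through $u$ that removes length at least $2\alpha_1y(u)$ and adds only $\alpha_1y(u)$.

Each load therefore rises by at most one per round. Since $2^x\le1+x$ on $[0,1]$, the total weight rises by at most the length of the path. Throughout the process,
$$\Phi\le e\nu\qquad\text{and}\qquad a(u)\le2\lambda\ \text{ for all }u.\tag{2}$$
In particular, no vertex lies on more than $1+2\lambda^{15}\le\Delta$ of the paths.

The graph $G[U]$ is $\Delta$-sparse, as the following assignment shows. Assign the edges within $I$ as in $G[I]$. An edge whose ends became old in the same round lies on that round's path, and we assign it forward along the path. For any other edge, the later end charged or spared the earlier one. Assign it to the earlier end if it was charged, and to the later end if it was spared. Each vertex receives at most $\kappa+1+2\lambda^{15}+d_0+d_1\le\Delta$ edges.

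**Step 3: Candidates formed from old vertices.** Let $H$ be a set of at most $h$ old vertices, and let $H_j=H\cap V_j$.

A vertex of $I$ with at least $d_0>\kappa$ neighbors in $H_0$ has an edge assigned to a vertex of $H_0$. There are at most $\kappa|H_0|$ such vertices.

By (2), a vertex of $I$ has been charged by at most $2\lambda^8<d_1$ vertices of $V_1$. If it has $d_1$ neighbors in $H_1$, one of them spared it. There are at most $d_0|H_1|$ such vertices.

Hence $Z(H_0,H_1)$ contains at most $(1+\kappa)|H_0|+d_0|H_1|\le\lambda^2h$ vertices of $I$. By our supposition, it is not balanced. By (T), its removal leaves a component with more than $0.9K$ terminals.

**Step 4: Large sets of terminals are close.** At the start of any round, let $\rho=\Phi/(320\lambda K)$. We claim that any two disjoint sets $A,B$ of at least $K/10$ terminals each are within distance $\rho$.

Suppose not. Let $f(v)$ be the distance from $A$ to $v$, including $\ell(v)$. Draw $\theta$ uniformly from $(0,\rho]$, and let
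$$X=\{v:f(v)-\ell(v)<\theta\le f(v)\}.$$
On any path from $A$ to $B$, the first vertex with $f(v)\ge\theta$ belongs to $X$.

Given $\theta$, put each old vertex $u$ in a set $H$ independently with probability
$$p_u=\min\Big\{1,\frac{c_u}{|\theta-f(u)|}\Big\},\qquad c_u=8\lambda^{-4}y(u).$$
By (2), $\rho/c_u\le\nu\lambda^4$. Integrating over $\theta$ gives $\mathbb E\,p_u\le(2c_u/\rho)(1+\ln(\nu\lambda^4))\le2\lambda c_u/\rho$. Thus
$$\mathbb E|H|\le16\lambda^{-3}\Phi/\rho=2{,}048{,}000\,h/\lambda\le h/2.$$

Now fix $\theta$ and $v\in X$. If $v$ is old, then $|\theta-f(v)|\le\alpha_1y(v)\le c_v$, so $v\in H$.

If $v$ is new, each old neighbor $u$ satisfies $|\theta-f(u)|\le\ell(v)+\alpha_1y(u)$. Since $c_u\ge2\alpha_1y(u)$, we obtain
$$p_u\ge\min\{1,\ 4\lambda^{-4}y(u)/\ell(v)\}.$$
Choose $j$ so that the neighbors in $V_j$ charged by $v$ account for at least half of $\ell(v)$. There are two cases.

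- One of them has $4\lambda^{-4}y(u)\ge\ell(v)$. Then so do the $d_j$ spared neighbors in $V_j$, which are at least as heavy. All of these lie in $H$.
- None does. Then their probabilities sum to at least $2\lambda^{-4}/\alpha_j=2\lambda d_j$. By the Chernoff bound, fewer than $d_j$ of them lie in $H$ with probability at most $e^{-\lambda}$.

Since $\nu e^{-\lambda}<1/2$, Markov's inequality and a union bound give an outcome with $|H|\le h$ and $X\subseteq Z(H\cap V_0,H\cap V_1)$. Removing this candidate leaves no component that meets both $A$ and $B$. This contradicts Step 3 and proves the claim.

**Step 5: Most pairs of terminals are close.** Form an auxiliary graph that joins two terminals when their distance is at most $\rho$. Repeatedly choose a remaining terminal and grow a ball around it in the remaining graph, until the next layer is no larger than the ball. Set the ball aside, and discard that layer.

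Each ball has radius at most $\log K$. The balls contain at least $K/2$ terminals in total, and no edge joins two of them. If all had fewer than $K/10$ terminals, we could group them into two sets that contradict Step 4.

So some ball has at least $K/10$ terminals. By Step 4 again, more than $0.9K$ terminals lie in this ball or are adjacent to it. Any two of them are within distance
$$2(\log K+1)\rho\le4\lambda\rho=\Phi/(80K).$$

**Step 6: The tree width is large.** Fix a partition of the terminals into two sides of at least $K/3$ each. By Step 5, whatever has happened before, a round adds a path between the sides with probability at least $2(1/3-1/10)^2>1/10$.

By the Chernoff bound, fewer than $4K$ such paths are added with probability at most $e^{-K}$. There are at most $2^K$ partitions, so in some outcome every one is crossed by at least $4K$ paths.

Suppose $\mathsf{tw}(G[U])\le t$ in this outcome. By (F4), some set $Y$ of at most $t+1$ vertices leaves at most $K/2$ terminals in each component of $G[U]-Y$. Group the terminals by component, treating each terminal outside $U\setminus Y$ as its own group. These groups can be arranged into two sides of at least $K/3$ each.

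Every added path between the two sides meets $Y$. Therefore
$$(t+1)\Delta\ \ge\ 4K\ =\ 1600(t+1)\Delta,$$
which is false. So $G[U]$ is a $\Delta$-sparse induced subgraph of tree width greater than $t$, contrary to the hypothesis of the lemma. ■
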